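# Gradient Descent as a High-Pass Filter: Exponential Implicit Acceleration of the Quadratic Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyurin (2026) reduced gradient descent (GD) on a two-layer convolutional model to a quadratic perceptron algorithm. He proved that a noisy version of it, with kernel size 2, separates one two-sample dataset in $\tilde{\mathcal O}(\sqrt d)$ steps, while the linear perceptron needs $\Omega(d)$. We show that this acceleration can be exponential and is not tied to that example. On the same dataset, for every kernel size and with no noise in the updates, we determine the complexity: asymptotically, it is $\mathcal O(\log d)$ for half of the Gaussian starting points and $\Theta(\sqrt d)$ for the other half. We then treat datasets of any size whose samples have large means. With a small last layer at initialization, the number of steps is logarithmic in the size of the means, both for the quadratic perceptron and for GD itself at a finite initial norm. On an explicit three-sample dataset, GD needs $\mathcal O(\log d)$ steps with the convolutional model and $\Omega(d/\log d)$ steps with the linear model, whatever constant step size the latter uses.

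## 1 Introduction

Take a dataset $\{(b_i,y_i)\}_{i=1}^n$ with $b_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$. We compare the linear model $m_{\rm lin}(b;v)=b^\top v$ with the convolutional model
$$m_{\rm cv}(b;c,v)=(c*b)^\top v,\qquad c\in\mathbb R^k,\quad v\in\mathbb R^d,\quad 2\le k\le d,$$
where $[c*b]_l=\sum_{j=1}^k[c]_j[b]_{l-j+1}$ and indices are cyclic. Write $w=(c,v)$ and $h_i(w)=y_i\,m_{\rm cv}(b_i;w)$. The *training error* of $w$ is the fraction of indices with $h_i(w)\le0$. A *separator* is a point with zero training error.

We study the steps
$$w_{t+1}=w_t+\frac\gamma n\sum_{i=1}^n\varphi(h_i(w_t))\,\nabla h_i(w_t).\tag{1}$$
With $\varphi(h)=1/(1+\exp h)$, this is **GD** on the logistic loss $f(w)=\frac1n\sum_i\log(1+\exp(-h_i(w)))$. With $\varphi(h)=\mathbb 1[h\le0]$, it is the **Quadratic Perceptron Algorithm**, which Tyurin (2026) obtained from GD in the limit $\|w_0\|\to\infty$. The two models express the same classifiers, yet his experiments show that $m_{\rm cv}$ usually reaches a separator much sooner.

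### 1.1 Previous work: a square-root speedup on two samples

Let $\mathbf 1$ be the all-ones vector and $e_1$ the first basis vector. The existing guarantee concerns the dataset
$$b_1=\mathbf 1,\quad y_1=1;\qquad b_2=\mathbf 1+\mu e_1,\quad y_2=-1;\qquad 0<\mu\le\tfrac1{10},\tag{2}$$
and the **Two-Sample Quadratic Perceptron Algorithm**, which stops at the first separator:
$$\theta_{t+1}=\begin{cases}\theta_t+\gamma\nabla h_1(\theta_t)&\text{if }h_1(\theta_t)\le0\quad\text{(option 1)},\\ \theta_t+\gamma\nabla h_2(\theta_t)&\text{if }h_1(\theta_t)>0\ge h_2(\theta_t)\quad\text{(option 2)}.\end{cases}\tag{3}$$

**Theorem 1.1** (Tyurin, 2026, Theorem 5.1). *Let $k=2$ and $\gamma=1/(4\sqrt d)$. Assume that $\theta_0$ is not orthogonal to $v_{\mu,+}=\frac12(-1,1,1,-1,0,\dots,0)$. If Gaussian noise of a suitable variance is added to every step of (3), then with high probability the algorithm separates (2) within $\tilde{\mathcal O}(\sqrt d/\mu)$ steps.*

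The notation hides a product of three logarithms. The same paper shows that the linear perceptron, started near zero, needs $\Omega(d/\mu)$ steps on (2). Both bounds concern limits of GD and a single dataset. Larger kernels and finite initial norms are left there as open problems.

### 1.2 Contributions

♠ **The tight rate on the minimalistic example.** For every $k$ and with no noise in the updates, we replace the three logarithms of Theorem 1.1 by a single logarithm. It vanishes for about half of the starting points, and then $\mathcal O(\log(d/\mu))$ steps suffice. For the other half we prove a matching lower bound (Section 3).

♣ **Any number of samples, and GD itself.** Let $R$ and $r$ be the sizes of the means and of the centered parts of the samples. We prove a deterministic bound for (1) that depends on $R/r$ only logarithmically (Section 4).

♦ **A separation that survives step size tuning.** We give a dataset on which GD with $m_{\rm lin}$ needs $\tilde\Omega(d/\mu^2)$ steps for every constant step size, while GD with $m_{\rm cv}$ needs $\mathcal O(\log(d/\mu))$ (Theorem 4.3).

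## 2 From Samples to Means and Centered Parts

Write $b_i=\beta_i\mathbf 1+x_i$ with $x_i\perp\mathbf 1$, and let $\mathbf e=\mathbf 1_k/\sqrt k$. Define
$$R=\sqrt{kd}\,\max_i|\beta_i|,\qquad r=\max_i\max_{\|c\|=1}\|c*x_i\|\le\sqrt k\max_i\|x_i\|,$$
and assume that both are positive. Put $s_i=y_i\beta_i/\max_j|\beta_j|$, and define matrices $\mathbf M_i$ by $\mathbf M_ic=y_i(c*x_i)/r$. Then $|s_i|\le1$, $\|\mathbf M_i\|\le1$, $\mathbf M_ic\perp\mathbf 1$, and
$$h_i(w)=R\,s_i\,\chi\nu+r\,v^\top\mathbf M_ic,\qquad \chi=\langle\mathbf e,c\rangle,\quad\nu=\langle\mathbf 1,v\rangle/\sqrt d.\tag{4}$$

**Why this form is useful.** The large coefficient $R$ touches only two scalars. Up to terms of order $\gamma r$, a step maps $(\chi,\nu)$ to $(\chi+\lambda\nu,\ \nu+\lambda\chi)$ for some $|\lambda|\le\gamma R$, and
$$(\chi+\lambda\nu)^2-(\nu+\lambda\chi)^2=(1-\lambda^2)(\chi^2-\nu^2).\tag{5}$$
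The oscillations caused by the means therefore shrink $\chi$ geometrically. A kernel with $\chi=0$ is a high-pass filter that ignores the means.

**Data parameters.** With $(x)_\pm=\max\{\pm x,0\}$, define the *balance*
$$\kappa=\min\Big\{\frac1n\sum_i(s_i)_+,\ \frac1n\sum_i(s_i)_-\Big\}\le\frac12 .$$
For example, $\kappa\ge1/4$ if the classes have equal sizes and the means are positive and within a factor 2 of each other.

Let $\mathcal S$ be the segment joining $c_0/\|c_0\|$ to its orthogonal projection onto $\mathbf e^\perp$. The *normalized margins*, without and with the means, are
$$\omega_0=\min_{c\in\mathcal S}\max_{\|z\|\le1}\min_i z^\top\mathbf M_ic,\qquad \omega_1=\min_{c\in\mathcal S}\ \max_{\|z\|\le1,\,|z_0|\le1}\ \min_i\,(z_0s_i+z^\top\mathbf M_ic).$$
If $\kappa>0$, then $\omega_0\le\omega_1\le1$. None of $\kappa,\omega_0,\omega_1$ changes when all means, or all centered parts, are multiplied by a positive number.

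**Proposition 2.1.** *Assume that $c_0$ is a nonzero multiple of the identity kernel $(1,0,\dots,0)$, or that $k=2$ and $[c_0]_1\ne[c_0]_2$. If $\{(b_i,y_i)\}$ is linearly separable, then $\omega_1>0$. If $\{(x_i,y_i)\}$ is linearly separable, then $\omega_0>0$.*

## 3 Tight Convergence Guarantees on the Minimalistic Example

For $\theta=(c,v)$, let $v_{1:k}$ be the first $k$ coordinates of $v$. Put
$$\theta^\pm=\Pi(c\mp v_{1:k})/\sqrt2,\qquad \Pi=\mathbf I-\mathbf e\mathbf e^\top.$$
For $k=2$ we have $\|\theta^+\|=|\langle\theta,v_{\mu,+}\rangle|$. Let $P\le\|\theta_0\|$ be the norm of the projection of $\theta_0$ onto the span of $(\mathbf 1_k,0)$, $(0,\mathbf 1_d)$ and $(0,(\mathbf 1_k,0))$.

In this section $\gamma=1/\sqrt{8kd}$, which is the step size of Theorem 1.1 when $k=2$, and $\delta=\gamma\mu$. We write $\log_+=\max\{\log,0\}$.

**Theorem 3.1** (Upper Bound for the Two-Sample Algorithm). *Let $2\le k\le d$ and $\rho\in(0,1)$. Let $\theta_0\sim\mathcal N(\bar\theta,\sigma^2\mathbf I)$ with arbitrary $\bar\theta$ and $\sigma>0$. With probability at least $1-\rho$, algorithm (3) separates (2) within $40N+6L_0$ steps, where*
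$$N=\left\lceil\max\left\{16\log\frac1\delta,\ \ \frac2\delta\log\frac{\|\theta_0^-\|^2+1000\,\delta P^2}{\|\theta_0^+\|^2}\right\}\right\rceil,\qquad L_0=3+2\log_+\frac P{\rho\sigma}.$$

**Theorem 3.2** (Two Regimes). *Fix $k$ and let $\theta_0\sim\mathcal N(0,\mathbf I)$. Let $T$ be the number of steps of (3) on (2), and let $\Gamma=\log(\|\theta_0^-\|/\|\theta_0^+\|)$. The events $\Gamma<0$ and $\Gamma>0$ each have probability $1/2$. As $\mu/\sqrt d\to0$ with $d>k$, with probability tending to one,*
$$T=\mathcal O\Big(\log\frac d\mu\Big)\ \text{ if }\Gamma<0,\qquad\qquad \frac\Gamma{4\delta}\le T\le\frac{200\,\Gamma}\delta\ \text{ if }\Gamma>0 .$$

**Discussion.** The randomness in Theorem 3.1 is one small perturbation of an arbitrary starting point. The factor multiplying $1/\delta=\sqrt{8kd}/\mu$ is at most $\mathcal O(\log(18\|\theta_0\|^2/\|\theta_0^+\|^2))$, so the bound improves on Theorem 1.1 even in the worst case.

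By Theorem 3.2, the rate $\sqrt d/\mu$ is the price of an unfavorable sign at initialization. Replacing $v_0$ by $-v_0$ swaps $\theta_0^+$ and $\theta_0^-$. Hence, with probability tending to one, one of the starting points $(c_0,\pm v_0)$ gives a logarithmic rate.

### 3.1 Proof sketch of Theorem 3.1

As Tyurin (2026) observed for $k=2$, option 2 multiplies $\theta^\pm$ by $1\pm\delta$ and option 1 leaves both unchanged. Three other coordinates matter. We find a piecewise linear Lyapunov function that drives two of them, $\chi$ and $\nu$, to order $\delta$ in $\mathcal O(\log(1/\delta))$ steps. After that, the second sample is classified correctly once $\|\theta^+\|$ slightly exceeds $\|\theta^-\|$. Finally, all but two runs of option 1 have length at most 7, and Gaussian anti-concentration bounds the two exceptions. The details are in Appendix A.

## 4 Extending to General Datasets and Finite Initial Norms

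Let $\iota=1$ for GD and $\iota=0$ for the Quadratic Perceptron Algorithm.

**Theorem 4.1** (Upper Bound for General Datasets). *Let $\kappa>0$ and $\varepsilon,\omega\in(0,1]$. Put $\alpha=\varepsilon\omega^2/400$ and $C=10^6$. Take $0<\gamma\le\omega^2/(CR)$ and a positive integer $T$ such that*
$$C\max\left\{\frac{\log(1/(\gamma r))}{(\alpha\kappa\gamma R)^2},\ \ \frac{\|v_0\|}{\alpha\gamma r\|c_0\|},\ \ \frac{\iota}{\alpha^2\gamma r^2\|c_0\|^2}\right\}\le T\le\frac1{C\gamma r}.\tag{6}$$
*Assume one of the following.*

*(a) $\omega\le\omega_0$, and the method is GD or the Quadratic Perceptron Algorithm.*

*(b) $\omega\le\omega_1$, the method is GD, and*
$$|\langle\mathbf e,c_0\rangle|\ge\max\Big\{4\|v_0\|,\ \frac1{R\sqrt\gamma}\Big\},\qquad T\le\min\Big\{\frac\kappa{\gamma^2Rr^2\|c_0\|^2},\ (\gamma r)^{-2/3}\Big\}.$$

*Then some $w_t$ with $t<T$ has training error less than $\varepsilon$. For $\varepsilon=1/n$, it is a separator.*

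The conditions can be met whenever the means dominate.

**Corollary 4.2.** *There is an absolute constant $C'$ with the following property. Let $c_0=(a,0,\dots,0)$, $v_0=0$, $\kappa>0$ and $\omega>0$. Put $Q=nk/(\kappa\omega)$ and assume $R/r\ge Q^{C'}$.*

1. *If $\omega\le\omega_0$, take $\gamma=\omega^2/(CR)$. Then the Quadratic Perceptron Algorithm with any $a\neq 0$, and GD with any $a^2\ge R/r^2$, find a separator within*
$$\mathcal O\Big(\frac{n^2}{\kappa^2\omega^8}\log\frac Rr\Big)\ \text{steps}.$$
2. *If $\omega\le\omega_1$, then GD with the explicit $\gamma$ and $a$ of Appendix B.4 finds a separator within $Q^{\mathcal O(1)}\log(R/r)$ steps.*

For the comparison with the linear model, let $d\ge3$ and $0<\mu\le1$. Let $g_1,g_2$ be the unit vectors proportional to $(\cos l\phi)_{l\le d}$ and $(\sin l\phi)_{l\le d}$, where $\phi=2\pi\lceil d/4\rceil/d$. Consider
$$b_1=\mathbf 1+\mu(7g_1-3g_2),\quad b_2=\mathbf 1+\mu(g_2-g_1),\quad b_3=\mathbf 1-\mu g_1,\qquad y=(1,1,-1).\tag{7}$$

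**Theorem 4.3** (Lower Bound for the Linear Model). *Let $K=d/\mu^2$. On (7), GD with $m_{\rm lin}$, started at zero with any constant step size, finds no separator in the first $K/(1200\log K)$ steps. For fixed $k$ and large $K$, GD with $m_{\rm cv}$ and the parameters of Corollary 4.2(1) finds one in $\mathcal O(\log K)$ steps.*

**Discussion.** By Proposition 2.1, part 2 of the corollary applies to every separable dataset with $\kappa>0$ once its means are scaled up enough. It also covers (2), where $\kappa,\omega_1\ge1/4$ and $r=\mu$ (Appendix B.4). So for fixed $k$ and small $\mu/\sqrt d$, GD itself separates (2) in $\mathcal O(\log(d/\mu))$ steps.

To read (6), fix $n,\kappa,\omega,r$, let $R=\Theta(\sqrt d)$, and take $\gamma=\Theta(1/R)$. The first term is $\mathcal O(\log d)$. The second and third are $\mathcal O(\sqrt d\,\|v_0\|/\|c_0\|)$ and $\mathcal O(\sqrt d/\|c_0\|^2)$. Thus a square-root rate appears when the last layer is not small or the initial norm does not grow with $d$. In particular, with $v_0=0$, case (a) gives $\mathcal O(\sqrt d)$ steps for GD at any fixed norm satisfying $r\|c_0\|^2\ge2C^2/\alpha^2$.

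### 4.1 Proof sketch of Theorem 4.1

We follow the perceptron argument of Block (1962) and Novikoff (1962) for the centered part $u$ of $v$. The margin forces $u$ to move at linear speed, so it suffices to keep $\|u\|$ small.

The means disturb the usual norm bound in proportion to $|m_t|$, where $m_t=\frac1n\sum_i\varphi(h_i(w_t))s_i$. By (5), $\sum_tm_t^2$ is only logarithmic while $\chi$ stays above a small threshold. In case (a), once $\chi$ is below the threshold, we absorb it into a joint potential with $u$. In case (b), GD stabilizes before the threshold is reached. The kernel moves almost monotonically along $\mathcal S$, so $\mathcal O(1/\omega)$ reference separators suffice. The details are in Appendix B.

## 5 Related Work

**Logistic loss with large step sizes.** Wu et al. (2024), Tyurin (2025) and Zhang et al. (2025) analyze $m_{\rm lin}$ beyond the stability threshold. Measuring progress by the sum of the logistic weights, as we do, goes back at least to Ji and Telgarsky (2018). Crawshaw and Liu (2026) prove a lower bound on the separation time for large step sizes. Theorem 4.3 holds for all step sizes on a dataset that is easy for $m_{\rm cv}$.

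**Oscillations that reduce sharpness.** This mechanism is known from the catapult phase (Lewkowycz et al., 2020), the balancing effect (Wang et al., 2022) and self-stabilization (Damian et al., 2023). The closest work is Ahn et al. (2023). They study a two-variable objective $\ell(xy)$ through the decay of $y^2-x^2$, which is identity (5), and show that the decay stops near the stability threshold. Lemmas B.2 and B.4 adapt these ideas to two variables coupled with a whole classification problem. In the variables $\chi\pm\nu$ the step is multiplicative, as in Winnow (Littlestone, 1988; Amid and Warmuth, 2020).

**Convolutional models.** Yun et al. (2021) describe the limiting kernel of size 2 for one sample under gradient flow. Diederen et al. (2026) study convergence of gradient flow for linear convolutional networks.

**Implicit acceleration.** Arora et al. (2018) interpreted depth as a preconditioner. Del Bono et al. (2026) found that a second layer turns a linear training time into a logarithmic one in a diffusion model setting. It is classical that uncentered inputs slow down GD (LeCun et al., 1991). Our results show that plain GD with one convolution removes this slowdown without preprocessing. We know of no earlier improvement of Theorem 1.1.

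## 6 Conclusion

When large means make a dataset hard for the linear model, one convolution can reduce the number of GD steps from polynomial to logarithmic. We have not optimized the constants or the powers of $n$, $1/\kappa$ and $1/\omega$. When $\omega_0=0<\omega_1$, our general result needs a tuned finite norm and does not cover the perceptron limit. Dominant directions other than $\mathbf 1$, fully connected layers and deeper models remain open.

## A Proofs of Theorems 3.1 and 3.2

In the appendices, a prime denotes the value after one step.

### A.1 One step of the algorithm

If $k<d$, write $(\mathbf e,0)=\sqrt{k/d}\,\mathbf 1/\sqrt d-\sqrt{1-k/d}\;\mathbf g$ with a unit vector $\mathbf g\perp\mathbf 1$, and put $z=\langle\mathbf g,v\rangle$. If $k=d$, put $z=0$. Then $\chi,\nu,z,\theta^+,\theta^-$ are components of $\theta$ in mutually orthogonal subspaces, and $P^2=\chi_0^2+\nu_0^2+z_0^2$.

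We have $\delta\le0.018$. Define
$$\eta_1=1/\sqrt8,\qquad \eta_2=\eta_1+\delta\sqrt{k/d}\le0.372,\qquad \bar\delta=\delta\sqrt{1-k/d}.$$
Since $c*\mathbf 1=\sqrt k\,\chi\mathbf 1$ and $c*e_1=(c,0)$,
$$\gamma h_1=\eta_1\chi\nu,\qquad\gamma h_2=-\eta_2\chi\nu+\bar\delta\chi z+\frac\delta2\big(\|\theta^+\|^2-\|\theta^-\|^2\big).\tag{8}$$
The two options therefore act as follows.

- **Option 1** (here $\chi\nu\le0$): $\chi'=\chi+\eta_1\nu$ and $\nu'=\nu+\eta_1\chi$. Nothing else changes.
- **Option 2** (here $\chi\nu>0$): $\chi'=\chi-\eta_2\nu+\bar\delta z$, $\ \nu'=\nu-\eta_2\chi$, $\ z'=z+\bar\delta\chi$, and $(\theta^\pm)'=(1\pm\delta)\theta^\pm$.

Put $p=\chi+\nu$ and $q=\chi-\nu$. Option 1 is chosen exactly when $|p|\le|q|$. It multiplies $p$ by $1+\eta_1$ and $q$ by $1-\eta_1$, and $2<\frac{1+\eta_1}{1-\eta_1}<2.1$. Hence a run of option 1 that starts with $p\ne0$ has length at most $1+\max\{\log_2|q/p|,0\}$.

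Call an option 2 step *bad* if $|q'|\ge128|p'|$. An option 2 step that is not bad is followed by a run of at most 7 steps of option 1.

### A.2 Full proof of Theorem 3.1

Each option acts on $(\chi,\nu,z)$ by a symmetric matrix within distance $1/2$ of the identity. Fix a word of $t$ options, whether or not the algorithm follows it. The resulting value of $p$ is a linear functional of $\theta_0$ with norm at least $2^{-t}$. Its modulus is therefore at most $\rho\sigma8^{-t}/2$ with probability at most $\rho4^{-t}/2$.

Take a union bound over the $2^t$ words and all $t\ge0$. With probability at least $1-\rho$, the actual iterates satisfy
$$|p_t|>\rho\sigma8^{-t}/2\quad\text{for all }t.$$
Also $|q_t|\le2^{t+1}P$. So a run of option 1 that starts at time $t$ has length at most $4t+L_0$.

Almost surely $\theta_0^+\neq0$. By Lemma A.1, option 2 is used at most $N$ times. By Lemma A.2, at most one of these steps is bad. Apart from the run that follows the bad step, there are thus at most $L_0+8N$ steps. That run has length at most $4(L_0+8N)+L_0$. The total is at most $40N+6L_0$. ∎

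### A.3 Lemmas

**Lemma A.1.** *For every $\theta_0$ with $\theta_0^+\ne0$, option 2 is used at most $N$ times.*

*Proof.* Let $X=\max\{|\chi|,|\nu|\}$, $Y=\min\{|\chi|,|\nu|\}$ and $V=X-\frac{\eta_1}2Y$. Then $X\le\frac54V$, and $V$ is 1-Lipschitz in $\chi$.

First ignore the term $\bar\delta z$. By the sign conditions, option $j$ maps $(X,Y)$ to $(X-\eta_jY,\ |Y-\eta_jX|)$, and (5) shows that the order is preserved. Since $\eta_j\ge\eta_1$, the new value of $V$ is at most
$$X-\eta_1Y-\tfrac{\eta_1}2(\eta_1X-Y)=\big(1-\tfrac{\eta_1^2}2\big)X-\tfrac{\eta_1}2Y\le\tfrac{15}{16}V.$$
Hence option 1 gives $V'\le\frac{15}{16}V$ and $z'=z$. Option 2 gives
$$V'\le\tfrac{15}{16}V+\delta|z|,\qquad|z'|\le|z|+\tfrac54\delta V.$$
So $|z|+20\delta V$ does not increase under option 1, and it grows by a factor of at most $1+20\delta^2$ under option 2. Initially it is at most $1.4P$.

Suppose that option 2 was used $j$ times before time $t$, and put $E_j=P(1+20\delta^2)^j$. Then
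$$|z_t|\le1.4E_j,\qquad V_t\le(15/16)^tP+23\,\delta E_j.\tag{9}$$
Take $j=N$. Since $t\ge N\ge16\log(1/\delta)$, we get $X_t\le30\delta E_N$. Therefore
$$\eta_2|\chi_t\nu_t|+\bar\delta|\chi_tz_t|\le400\,\delta^2E_N^2.$$
Now use (8) and $(1+20\delta^2)^2\le1+\delta$:
$$\frac{2\gamma}\delta h_2(\theta_t)\ge(1+\delta)^N\Big[(1+\delta)^N\|\theta_0^+\|^2-\|\theta_0^-\|^2-800\,\delta P^2\Big].$$
The bracket is positive by the choice of $N$, because $\log(1+\delta)>\delta/2$. So option 2 is not chosen again. ∎

**Lemma A.2.** *If $p_t\ne0$ for all $t$, then at most one step is bad.*

*Proof.* At an option 2 step we have $|q|<|p|$. So $\chi$ has the sign of $p$, and $|\chi|\le|p|$. With $\xi=\bar\delta z$,
$$p'=(1-\eta_2)p+\xi,\qquad q'=(1+\eta_2)q+\xi.$$

Suppose that $pz\ge0$. Then $|p'|=(1-\eta_2)|p|+|\xi|$ and $|q'|\le3|p'|$, so the step is not bad. Both options preserve the inequality $pz\ge0$. Thus no step is bad once this inequality holds.

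Now consider a bad step. From $0.628|p|\le|\xi|+|p'|$ we get
$$128|p'|\le|q'|\le1.372|p|+|\xi|\le3.2|\xi|+2.2|p'|.$$
Hence $|p'|\le|\xi|/39$, $|q'|\le3.3|\xi|$ and $|p|\le2|\xi|$. In particular, $\xi\ne0$ and $|z'-z|\le2\delta^2|z|$. So $\xi'=\bar\delta z'$ satisfies $|\xi'|\ge0.99|\xi|$.

Let $(\hat p,\hat q)$ be the values after the following run of option 1. This run is finite and nonempty, so $|\hat q|<|\hat p|\le2.1|\hat q|$. Option 1 decreases $|pq|$. Therefore
$$\hat p^2\le2.1|p'q'|\le0.18\,\xi^2,\qquad\text{and so}\qquad|\hat p|\le|\xi'|/2.$$
If the algorithm continues, its next step is option 2. After that step, $p$ has the sign of $\xi'$, $|p|\ge|\xi'|/2$ and $|q|\le2|\xi'|$, so the step is not bad. It changes $z'$ by at most $\delta^2|z'|$, so $z$ keeps the sign of $\xi'$. Thus $pz>0$, and no later step is bad. ∎

### A.4 Proof of Theorem 3.2

The tuple $(\chi_0,\nu_0,z_0,\theta_0^+,\theta_0^-)$ is standard Gaussian. Its law does not depend on $d$ or $\mu$, so we use the same tuple for all $(d,\mu)$. By symmetry, each sign of $\Gamma$ has probability $1/2$.

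Apply Theorem 3.1 with $\sigma=1$ and $\rho=\delta$. As $\delta\to0$, the second logarithm in $N$ tends to $2\Gamma$, and eventually $P\le1/\delta$. This gives both upper bounds.

For the lower bound, fix a tuple with $\Gamma>0$ and $P>0$. Suppose that $T\le\Gamma/(4\delta)$ along a sequence with $\delta\to0$. Then
$$\liminf\big(\|\theta_T^-\|^2-\|\theta_T^+\|^2\big)\ge\big(\exp(3\Gamma/2)-\exp(\Gamma/2)\big)\|\theta_0^+\|^2 .$$
So this difference eventually exceeds $2\Delta$ for some constant $\Delta>0$.

By (9), eventually $|z_T|\le2P$ and $|\chi_T|\le\frac54(15/16)^TP+40\delta P$. Since $\theta_T$ is a separator, (8) gives
$$0<\eta_2\chi_T\nu_T<\delta\,(2P|\chi_T|-\Delta).$$
This has two consequences. First, $|\chi_T|>\Delta/(2P)$, so $T$ stays bounded. Second, $|\nu_T|\le6\delta P\to0$.

Pass to a subsequence on which the word of options is constant. In the limit, a finite product of the invertible matrices $\begin{pmatrix}1&\pm\eta_1\\\pm\eta_1&1\end{pmatrix}$ maps $(\chi_0,\nu_0)$ to a vector with zero second coordinate. There are countably many such products, so this event has probability zero.

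Hence, almost surely on $\{\Gamma>0\}$, we have $T>\Gamma/(4\delta)$ for all small $\delta$. This implies the claim. ∎

## B Proof of Theorem 4.1

### B.1 Normalization

The method and the assumptions are invariant under $w\mapsto-w$, so assume $\langle\mathbf e,c_0\rangle\ge0$. Let $a$ be the norm of the initial kernel. In Appendices B.1–B.3, $(c_t,v_t)$ denotes $w_t/a$, so that $\|c_0\|=1$. Define $\chi,\nu$ as in (4) and put $u=v-\nu\mathbf 1/\sqrt d$. Set
$$\eta=\gamma R,\qquad\delta=\gamma r,\qquad\vartheta=\iota\gamma/a^2,\qquad L=\log(1/\delta)\ge1.$$

At a given step, let
$$\lambda_i=\varphi(h_i(w_t))/n,\qquad \Lambda=\sum_i\lambda_i,\qquad m=\sum_i\lambda_is_i,\qquad \mathbf M=\sum_i\lambda_i\mathbf M_i.$$
Then $|m|\le\Lambda$, $\|\mathbf M\|\le\Lambda$ and $\Lambda\le1$. The step (1) becomes
$$\nu'=\nu+\eta m\chi,\qquad u'=u+\delta\mathbf Mc,\qquad c'=c+\eta m\nu\,\mathbf e+\delta\mathbf M^\top u.\tag{10}$$
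In particular, $\chi'=\tilde\chi+\xi$, where $\tilde\chi=\chi+\eta m\nu$ and $\xi=\delta u^\top\mathbf M\mathbf e$. We also use
$$H_i=\frac{\gamma h_i(w_t)}{a^2}=\eta s_i\chi\nu+\delta u^\top\mathbf M_ic,\qquad H=\sum_i\lambda_iH_i=\eta m\chi\nu+\delta u^\top\mathbf Mc.$$

Define $U=\alpha\delta T$, $G=3\delta U$ and $F=\delta TU$. Direct substitution in (6) gives
$$\begin{gathered}\|v_0\|\le\frac UC,\qquad F\le\frac UC,\qquad U\le\frac\alpha C,\qquad\delta\le\frac{\kappa\eta U}C,\\ \vartheta T\le\frac{U^2}C,\qquad\delta^2T\le\frac{U^2}C,\qquad\vartheta\le\delta U,\qquad\sqrt{6GT}\le\frac\omega C.\end{gathered}\tag{11}$$

The threshold is $\chi_*=U/4$ in case (a) and $\chi_*=\sqrt\vartheta/(4\eta)$ in case (b). In both cases,
$$8G\le\kappa\eta\chi_*^2,\qquad F\le\frac{\chi_*}{100},\qquad\delta\le\chi_*,\qquad\text{and }\ |\nu_0|\le\frac{\chi_0}4\ \text{ if }\chi_0\ge\chi_*.\tag{12}$$
In case (a), this follows from (11). In case (b), put $\tau=\delta^2/\vartheta$. The extra assumptions read
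$$\chi_0\ge4\max\{\chi_*,\|v_0\|\},\qquad\eta\tau T\le\kappa,\qquad\delta T^{3/2}\le1.\tag{13}$$
They imply (12), because
$$8G=24\alpha\tau T\vartheta\le\frac{\kappa\vartheta}{16\eta},\qquad\frac F{\chi_*}=4\alpha\eta\,\delta T^{3/2}\sqrt{\tau T}\le4\alpha,\qquad\frac\delta{\chi_*}=4\eta\sqrt\tau\le4\sqrt\eta.$$

### B.2 Full proof

Suppose that the training error is at least $\varepsilon$ for all $t<T$. Since $\varphi(h)\ge1/2$ for $h\le0$, we have $\Lambda_t\ge\varepsilon/2$. Let $T'\le T$ be the first time with $\sum_{t<T'}\Lambda_t\ge\varepsilon T/2$. As $\varepsilon T\ge2$,
$$\varepsilon T/2\le\sum_{t<T'}\Lambda_t\le\varepsilon T.\tag{14}$$

**(The iterates stay bounded.)** We claim that
$$\|u_t\|\le U,\qquad\|c_t\|\le2\tag{15}$$
for all $t\le T'$. This holds at $t=0$. Assume it for all $t<\bar t$, where $1\le\bar t\le T'$. Lemmas B.1–B.5 are proved under this assumption, which gives $|\xi_t|\le\delta U$ for $t<\bar t$. Lemmas B.2–B.4 show $\|u_{\bar t}\|\le U$. Lemma B.5 shows $\|c_{\bar t}\|\le2$, since $\mathcal S$ lies in the unit ball. By induction, (15) holds, and the lemmas apply with $\bar t=T'$.

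**(The margin forces them to move.)** Round the nonincreasing numbers $\psi_t$ of Lemma B.5 down to multiples of $\omega/4$. This splits $\{0,\dots,T'-1\}$ into at most $5/\omega$ intervals. On each interval there is a fixed $c^\circ\in\mathcal S$ with $\|c_t-c^\circ\|\le\omega/2$.

Choose $\|z\|\le1$ and $|z_0|\le1$ such that $z_0s_i+z^\top\mathbf M_ic^\circ\ge\omega$ for all $i$. In case (a), take $z_0=0$. By (10), on this interval,
$$z^\top(u_{t+1}-u_t)\ge\delta\,\big(\omega\Lambda_t/2-|z_0|\,|m_t|\big).$$
By (15), the left side sums to at most $2U$ over each interval. In case (b), Lemmas B.2 and B.4 give $\sum_{t<T'}|m_t|\le\alpha T$. So in both cases, by (14),
$$10U/\omega\ge\delta\,(\omega\varepsilon T/4-\alpha T).$$
Dividing by $\delta T$ gives $11\alpha/\omega\ge\omega\varepsilon/4$. This contradicts $\alpha=\varepsilon\omega^2/400$. ∎

### B.3 Lemmas

Let $t_1$ be the first time $t\le\bar t$ with $\chi_t<\chi_*$, and let $t_1=\bar t$ if there is none. Put $Z=\max\{|\chi|,|\nu|\}$ and $\tilde Z=\max\{|\tilde\chi|,|\nu'|\}$. Then $Z'\le\tilde Z+\delta U$.

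We use the following fact about nonnegative numbers. It follows by induction, since $x\mapsto\sqrt{x^2+g}$ is increasing and 1-Lipschitz:
$$x_{j+1}\le\sqrt{x_j^2+g_j}+\delta U\ \text{ for }s\le j<t\le T\quad\Longrightarrow\quad x_t\le\Big(x_s^2+\sum_jg_j\Big)^{1/2}+F.\tag{16}$$

**Lemma B.1.** *At every step $t<\bar t$:*

1. *$H\le\vartheta$ and $\eta m\chi\nu\le2G-\kappa\eta|\chi\nu|$;*
2. *$\delta u^\top\mathbf Mc\le\vartheta+4G|m|/\kappa$;*
3. *$\tilde Z^2\le Z^2+2\eta m\chi\nu+\eta\Lambda|\eta m\chi\nu|\le Z^2+6G$.*

*Proof.* The quantity $h\varphi(h)+(h)_-$ equals $|h|/(1+\exp|h|)\le1$ for GD, and it equals $0$ for the perceptron. Hence $H\le\vartheta-\frac1n\sum_i(H_i)_-\le\vartheta$. By (15), $(H_i)_-\ge(\eta s_i\chi\nu)_--2\delta U$. Thus $H\le G-\kappa\eta|\chi\nu|$. Since $|\delta u^\top\mathbf Mc|\le G$, part 1 follows.

If $|m|>\kappa/2$, part 2 follows from $|\delta u^\top\mathbf Mc|\le G$. Otherwise, part 1 gives $\eta|\chi\nu|\le4G/\kappa$, and we use $\delta u^\top\mathbf Mc=H-\eta m\chi\nu$.

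By (5), the larger of $|\chi|,|\nu|$ remains the larger one in the pair $(\tilde\chi,\nu')$. So
$$\tilde Z^2=Z^2+2\eta m\chi\nu+\eta^2m^2\min\{\chi^2,\nu^2\}.$$
The minimum is at most $|\chi\nu|$, which gives the first inequality of part 3. The second follows from $\eta m\chi\nu\le2G$ and $\eta\Lambda\le1$. ∎

**Lemma B.2.** *If $t_1>0$, then $\chi_t>0$ and $|\nu_t|\le\chi_t/2$ for $t\le t_1$, and $\chi_{t+1}\ge0.98\chi_t$ for $t<t_1$. Moreover, $D_t=\chi_t^2-\nu_t^2$ then satisfies*
$$\Big|\log\frac{D_t}{D_s}-\sum_{j=s}^{t-1}\log(1-\eta^2m_j^2)\Big|\le0.03\qquad(s\le t\le t_1).\tag{17}$$
*In all cases, $\sum_{t<t_1}|m_t|\le\alpha\kappa T/400$, and $\|u_t\|\le U/4$ for $t\le t_1$.*

*Proof.* The case $t_1=0$ is immediate from (11), so let $t_1>0$. We show by induction that $\zeta_t=\nu_t/\chi_t$ satisfies
$$|\zeta_t|\le\tfrac13+t\delta U/\chi_* .$$
By (12), this holds at $t=0$, and the right side never exceeds $1/2$.

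Let $t<t_1$. Then $\tilde\chi\ge0.99\chi$ and $\chi'\ge0.98\chi\ge0.98\chi_*$. Put
$$\tilde\zeta=\frac{\nu'}{\tilde\chi}=\zeta+\frac{\eta m(1-\zeta^2)}{1+\eta m\zeta},\qquad\text{so that }|\tilde\zeta-\zeta|\le2\eta.$$
If $|\zeta|\le1/4$, then $|\tilde\zeta|\le1/3$. If $|\zeta|>1/4$, then $\kappa\eta|\chi\nu|\ge2G$ by (12). Lemma B.1(1) then gives $m\zeta\le0$, so $|\tilde\zeta|\le|\zeta|$. Finally, $|\zeta'-\tilde\zeta|=|\tilde\zeta\xi|/\chi'\le\delta U/\chi_*$. This completes the induction.

By (5), $\tilde\chi^2-\nu'^2=(1-\eta^2m^2)D$. Between $\tilde\chi$ and $\chi'$, the function $x\mapsto\log(x^2-\nu'^2)$ has a positive derivative of at most $8/(3x)\le3/\chi_*$. The errors thus sum to at most $3F/\chi_*$, which proves (17).

Since $D_0\le1$ and $D_{t_1}\ge0.72\chi_*^2\ge0.72\delta^2$, inequality (17) gives $\eta^2\sum_{t<t_1}m_t^2\le3L$. By Cauchy–Schwarz and (6),
$$\sum_{t<t_1}|m_t|\le\frac{\sqrt{3LT}}\eta\le\alpha\kappa T\sqrt{3/C}\le\frac{\alpha\kappa T}{400}.$$
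Lemma B.1(2) gives $\|u'\|^2\le\|u\|^2+2\vartheta+8G|m|/\kappa+4\delta^2$. Summing and using (11), we get $\|u_t\|^2\le(7/C+0.06)U^2\le U^2/16$. ∎

**Lemma B.3.** *In case (a), if $\chi_{t_1}<\chi_*$, then $\Psi_t=(\|u_t\|^2+Z_t^2)^{1/2}\le U$ for $t_1\le t\le\bar t$.*

*Proof.* We have $Z_{t_1}\le U/4$, by Lemma B.2 if $t_1>0$ and by (11) if $t_1=0$. Hence $\Psi_{t_1}\le U/2$.

Use Lemma B.1(3), the bound $|\eta m\chi\nu|\le|H|+2\delta U$, and then $H\le\vartheta$:
$$\|u'\|^2+\tilde Z^2\le\Psi^2+2H+\eta\Lambda(|H|+2\delta U)+4\delta^2\le\Psi^2+3\vartheta+2\eta\delta U\Lambda+4\delta^2.$$
By (11), (14) and $\eta\le\omega^2/C$, these increments sum to at most
$$7U^2/C+2\eta\varepsilon U^2/\alpha\le807\,U^2/C.$$
Now (16) gives $\Psi_t\le U/2+U\sqrt{807/C}+U/C\le U$. ∎

**Lemma B.4.** *In case (b), $\chi_t\ge\chi_*$ for all $t\le\bar t$. In particular, $t_1=\bar t$.*

*Proof.* Suppose that $\chi_{t_1}<\chi_*$. By (13), there is a last time $s-1<t_1$ with $\chi_{s-1}\ge4\chi_*$. Lemma B.2 gives $D_s\ge11\chi_*^2>11D_{t_1}$. Since $-\log(1-x)\le2x$ on $[0,1/2]$, inequality (17) implies
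$$\eta^2\sum_{s\le t<t_1}m_t^2\ge1.\tag{18}$$

We bound the same sum from above using the loss. For $s\le t<t_1$ we have $\frac1{16}\le\eta^2\chi^2/\vartheta\le1$. Write $h_i=s_iB+\delta u^\top\mathbf M_ic/\vartheta$, where $B=\eta\chi\nu/\vartheta$, and split the step in two.

First change only $B$, to
$$\eta\tilde\chi\nu'/\vartheta=B+gm,\qquad g=\frac{\eta^2}\vartheta\big(\chi^2+\nu^2+\eta m\chi\nu\big)\in\big[\tfrac1{17},2\big].$$
As a function of $B$, the loss is $\frac14$-smooth and has derivative $-m$. It therefore decreases by at least $gm^2(1-g/8)\ge m^2/25$.

The rest of the step changes each $\vartheta h_i$ by at most
$$\eta|\xi\nu'|+\delta\big(\|u'-u\|\,\|c\|+\|u'\|\,\|c'-c\|\big)\le3\delta U\sqrt\vartheta+6\delta^2.$$
Here we used $\eta|\nu'|\le\sqrt\vartheta$, $\|u'-u\|\le2\delta$, $\|u'\|\le2U$ and $\|c'-c\|\le\sqrt\vartheta+\delta U$. The logistic loss is 1-Lipschitz. By (12) and (13), these changes increase $f$ by at most $3F/\sqrt\vartheta+6\tau T\le4/\eta$ in total.

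Also, $f(w_s)\le1+\max_i|h_i(w_s)|\le1+\frac1{2\eta}+2\alpha\tau T\le\frac1\eta$. Since $f\ge0$, we get $\sum_{s\le t<t_1}m_t^2\le125/\eta$. This contradicts (18), because $\eta\le1/C$. ∎

**Lemma B.5.** *There are nonincreasing numbers $\psi_t\in[0,\chi_0]$ such that $\|c_t-(\Pi c_0+\psi_t\mathbf e)\|\le\omega/4$ for $t\le\bar t$.*

*Proof.* Let $\psi_t=\min_{s\le t}\chi_s$ if this minimum is at least $\chi_*$, and $\psi_t=0$ otherwise. By (10), $\|\Pi(c_t-c_0)\|\le F$.

In the first situation, $Z_s=\chi_s$ for $s\le t$ by Lemma B.2. Lemma B.1(3) and (16) then give $0\le\chi_t-\psi_t\le\sqrt{6GT}+F$. In the second situation, we are in case (a) by Lemma B.4, and $|\chi_t|\le U$ by Lemma B.3. The claim follows from (11). ∎

### B.4 Proofs of Proposition 2.1 and Corollary 4.2

*Proof of Proposition 2.1.* On $\mathbf 1^\perp$, convolution with $c$ has eigenvalues $\sum_j[c]_j\zeta^{j-1}$, where $\zeta\ne1$ ranges over the $d$-th roots of unity. We check that none of them vanishes for $c\in\mathcal S$.

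For the identity kernel they are, up to sign, $1-\frac\lambda k\sum_{j=0}^{k-1}\zeta^j$ with $\lambda\in[0,1]$, and the sum has modulus less than $k$. For $k=2$, a zero eigenvalue forces $[c]_1=[c]_2$, while $[c]_1-[c]_2$ is constant and nonzero on $\mathcal S$.

Thus convolution is invertible on $\mathbf 1^\perp$ and preserves separability. The margins are positive and continuous on the compact set $\mathcal S$, so their minima are positive. ∎

*Proof of Corollary 4.2.* Take $\varepsilon=1/n$ and $\gamma=\eta/R$, where $\eta=\omega^2/C$ in part 1 and $\eta=\kappa\alpha^2/(2C)$ in part 2. Let
$$T=\big\lceil C\log(1/(\gamma r))/(\alpha\kappa\eta)^2\big\rceil .$$
Then $T\le Q^{\mathcal O(1)}\log(R/r)$, and in part 1 it has the stated order. For large $C'$ we have $kT\le(R/r)^{2/3}$. This implies $T\le1/(C\gamma r)$ and $T\le(\gamma r)^{-2/3}$.

In part 1, the third term of (6) is at most $1/(\alpha^2\eta)$, which is below the first term. So case (a) applies.

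In part 2, choose any $a$ with $\gamma r^2a^2T\in[C/\alpha^2,\,2C/\alpha^2]$. Then (6) holds and $\gamma^2Rr^2a^2T\le\kappa$. Moreover, $\gamma R^2\langle\mathbf e,c_0\rangle^2\ge R^2/(kr^2T)\ge1$. So case (b) applies. ∎

**Parameters of the dataset (2).** Here $s_1\ge0.9$, $s_2=-1$ and $\mathbf M_1=0$, so $\kappa\ge1/4$. We have
$$\|c*x_2\|^2=\mu^2\big(\|c\|^2-\tfrac kd\langle\mathbf e,c\rangle^2\big),$$
so $r=\mu$. For the identity kernel and $c\in\mathcal S$, it follows that $\|\mathbf M_2c\|^2\ge1-1/k\ge1/2$. Taking $z=\mathbf M_2c/\|\mathbf M_2c\|$ and $z_0=1/3$ gives $\omega_1\ge1/4$.

## C Lower Bound for the Linear Model

*Proof of Theorem 4.3.* Since $\phi\in[\pi/2,\pi)$, the vectors $g_1,g_2,\mathbf 1$ are orthogonal. We have $y_ib_i=y_i\mathbf 1+\mu\tilde x_i$, where
$$\tilde x_1=7g_1-3g_2,\qquad\tilde x_2=g_2-g_1,\qquad\tilde x_3=g_1.$$

Let $v_t$ be the iterates of GD with $m_{\rm lin}$. Put $h_{t,i}=y_ib_i^\top v_t$ and $A_{t,i}=\sum_{s<t}\varphi(h_{s,i})\le t$, so that $v_t=\frac\gamma3\sum_iA_{t,i}y_ib_i$. With $\Upsilon=\gamma d/3$ and $J_t=A_{t,1}+A_{t,2}-A_{t,3}$,
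$$|h_{t,i}-\Upsilon y_iJ_t|\le\frac{75\,\Upsilon t}K,\qquad h_{t,2}+h_{t,3}=\frac\Upsilon K\,(A_{t,2}-3A_{t,1}).$$
It therefore suffices to show $A_{t,2}\le3A_{t,1}$ for $t\le K/(1200\log K)$.

**(Small step sizes: $\Upsilon\le8\log K$.)** In this range of $t$ we have $|h_{t,1}-h_{t,2}|\le150\Upsilon t/K\le1$. The function $\log\varphi$ is 1-Lipschitz, so $\varphi(h_{t,2})\le3\varphi(h_{t,1})$. Summing over time gives the claim.

**(Large step sizes: $\Upsilon>8\log K$.)** We show by induction on $t\ge1$ that
$$\operatorname{dist}\big(J_t,\tfrac12+\mathbb Z\big)\le3t/K,\qquad|A_{t,1}-A_{t,2}|\le t/K.$$
This holds at $t=1$, where all $A_{1,i}=1/2$. If it holds at $t$, then $h_{t,i}$ has the sign of $y_iJ_t$, and
$$|h_{t,i}|\ge\Upsilon\big(\tfrac12-78t/K\big)\ge\log K.$$
So each $\varphi(h_{t,i})\in(0,1)$ is within $1/K$ of $0$ or $1$, with the same endpoint for $i=1,2$. This gives both inequalities at $t+1$. Since $A_{t,1}\ge1/2$, we conclude that $A_{t,2}\le A_{t,1}+1\le3A_{t,1}$.

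**(The convolutional model.)** On (7) we have $\kappa=1/3$, $R=\sqrt{kd}$ and $\mu\le r\le\sqrt{58k}\,\mu$. Hence $\sqrt{K/58}\le R/r\le\sqrt{kK}$.

For the identity kernel, every $c\in\mathcal S$ acts on $\operatorname{span}\{g_1,g_2\}$ as a rotation times a scalar of modulus at least
$$1-\frac1{k\sin(\phi/2)}\ge1-\frac1{\sqrt2}.$$
Since $\langle g_1+2g_2,\tilde x_i\rangle=1$ for all $i$, we get $\omega_0\ge1/(60\sqrt k)$. For fixed $k$ and large $K$, Corollary 4.2(1) with $\omega=1/(60\sqrt k)$ gives $\mathcal O(\log K)$ steps. ∎
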